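# Extremal Sets and the Speed of Convergence of the Discrepancy over Planar Convex Sets

Claude

*Autonomous unpublished manuscript*

**Summary.** Take $n$ independent points in a planar convex body, with a common density lying between two positive constants. Let $D_n$ be the largest deviation of the empirical measure from the true measure on a convex set. We show that the distribution function of $\sqrt n D_n$ approaches its limit uniformly at the rate $O(n^{-1/6-\eta})$ for some $\eta>0$, although no bound valid for all classes of convex sets can have an exponent better than $1/6$. The gain comes from the geometry of the extremal sets. Almost surely, every convex set maximizing the limiting Gaussian process is strictly convex and of class $C^{1,\alpha}$, and its curvature is carried by a set of Hausdorff dimension less than one. With probability tending to one, the convex polygon with the largest excess of sample points has between $n^{\eta}$ and $n^{1/3-\eta}$ vertices. The exact exponents are not determined.

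## §0. Introduction

Let $\Omega$ be a convex body in the unit square $I^2$, and let $P$ be a probability measure on $\Omega$ whose density with respect to Lebesgue measure $\lambda$ lies between $1/b$ and $b$. These assumptions hold throughout. Write $\mu_n$ for the empirical measure of $n$ independent points with law $P$, and $S$ for the class of convex subsets of $\Omega$. Put

$$Y_n(A)=\sqrt n\,(\mu_n(A)-P(A)),\qquad \|Y_n\|=\sup_{A\in S}|Y_n(A)|.$$

For the uniform law on $I^2$, Bolthausen [4] showed that $Y_n$ converges weakly to a continuous centred Gaussian process $G$ with covariance $P(A\cap B)-P(A)P(B)$. See [9] for bounded densities and for the failure of the theorem in dimension three. In particular the Kolmogorov–Smirnov statistic $\|Y_n\|$ converges in law to $\|G\|$. We ask how fast it converges, and what the sets attaining the suprema look like.

There is a natural candidate for the rate. Following Schmidt [15], inscribe a regular polygon in a disc contained in $\Omega$. Give it about $n^{1/3}$ sides, so that the circular segments $C_j$ outside it satisfy $c/n\le P(C_j)\le 1/(100n)$. Adding any selection of these segments to the polygon gives a convex set. Let $S_n$ be the class of these sets. Since $\mathbb E Y_n(C_j)^+\le \sqrt{P(C_j)}/10$ and $\mathbb E G(C_j)^+\ge\sqrt{P(C_j)}/3$,

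$$\mathbb E\max_{S_n}G-\mathbb E\max_{S_n}Y_n\ \ge\ c\,n^{-1/6}.\tag{0.1}$$

Both maxima have uniformly exponential tails, so their distribution functions differ somewhere by at least $cn^{-1/6}/\log n$. A coupling of $Y_n$ with $G$, or a bound in terms of the entropy of $S$, applies equally to $S_n$. Neither can give an exponent better than $1/6$.

We prove that nevertheless, for some $\eta>0$,

$$\sup_x\big|\mathbb P(\|Y_n\|\le x)-\mathbb P(\|G\|\le x)\big|\le C\,n^{-1/6-\eta}\tag{0.2}$$

(Theorem 3). The reason is that the extremal sets are very unlike discs. Almost surely a maximizer of $G$ is strictly convex and has a Hölder continuous normal, but all its curvature lies on a set of dimension less than one (Theorem 1). With probability tending to one, the polygon maximizing $Y_n$ has between $n^\eta$ and $n^{1/3-\eta}$ vertices (Theorem 2). We do not identify the true exponents, and we prove no lower bound in (0.2).

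Only one property of an extremal set is used: cutting off a cap does not improve it. In §2 we show that this is very unlikely where the boundary resembles a parabola or a corner. Parabolas are treated in §3 and corners in §4. The geometric theorems are deduced in §5, and (0.2) in §6.

Among earlier results, Massart's coupling [11] gives the rate $n^{-1/8}$ up to logarithms. Direct approximation of suprema was developed by Chernozhukov, Chetverikov and Kato [7]. The high-dimensional central limit theorem for singular covariances has recently been much improved [2, 8, 10]. The sharp bound of Chernozhukov, Chetverikov, Kato and Koike [8], applied to a net of $S$, gives $n^{-1/6}$ up to logarithms. We use their bound in §6, on a much smaller net.

The largest convex polygons spanned by a sample have about $n^{1/3}$ vertices; see Ambrus and Bárány [1]. Curves which optimize white noise against a length or energy penalty are studied in [6, 13, 14]. I know of no earlier description of the maximizers of $G$. The union bounds below are Peierls arguments, the adaptive partitions of §3 go back to Birman and Solomjak [3], and the sums considered there are dyadic relatives of Blaschke's affine arc length.

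## §1. Notations and Auxiliary Inequalities

The letters $C,c$ denote positive constants which do not depend on $n$ and may change from line to line. Put $\rho(A,B)=\lambda(A\triangle B)$. We allow $n=\infty$, with $Y_\infty=G$ and $1/\infty=0$. Gaussian processes are taken in their $\rho$-continuous versions.

The sets in $S$ need not be closed. This does not affect $\|Y_n\|$, because a convex set can be exhausted by polygons containing the same sample points. It ensures that both $Y_n$ and $-Y_n$ attain their maxima. Indeed, pass to a Hausdorff limit of a maximizing sequence, and take the limit set in the first case and its interior in the second. A convex set enters our arguments only through its closure and the sample points it contains, so measurability is handled by projection, as in [4, §1].

A *cap* of $A$ is a set $A\cap H$ with $H$ a closed half-plane. A nonempty $A\in S$ is called *stable* if $Y_n$ is nonnegative on all its caps, or nonpositive on all its caps. Since $A\setminus H$ is convex and $Y_n(A\cap H)=Y_n(A)-Y_n(A\setminus H)$,

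$$\text{every nonempty maximizer of } Y_n,\ -Y_n \text{ or } |Y_n| \text{ is stable.}\tag{1.1}$$

Extend $P$ to a measure $\nu$ on the plane by giving it density one outside $\Omega$. For finite $n$ put $W_n=n^{-1/2}(\Pi_n-n\nu)$, where $\Pi_n$ is a Poisson process with intensity $n\nu$. Let $W_\infty$ be white noise with intensity $\nu$. For a parallelogram $U$ of area $v$ define

$$\omega_U(\delta)=v^{-1/2}\sup\{|W_n(A)-W_n(B)|:\ A,B\subset U\text{ convex},\ \rho(A,B)\le\delta v\}.$$

**Lemma 1.** *For $0<\delta\le1$ and $t\ge1$,*

$$\mathbb P\Big\{\omega_U(\delta)>C\Big(\delta^{1/4}+\sqrt{\delta t}+\frac{\delta^{-1/2}+t}{\sqrt{nv}}\Big)\Big\}\le e^{-t},$$

*where $C$ depends only on $b$. For $U=I^2$ the same holds with $Y_n$ in place of $W_n$.*

*Proof.* By Bronshtein's theorem ([5], [9, §8.4]) and affine invariance, the convex subsets of $U$ are covered by $\exp(Cs^{-1/2})$ brackets of area $sv$. The functions $1_A-1_B$ under consideration have $L_2$-norm at most $\sigma=\sqrt{b\delta v}$. Their bracketing integral up to $\sigma$ is therefore at most $\mathcal J=C\delta^{1/4}\sqrt v$.

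For an empirical process the expected supremum is at most $C(\mathcal J+\mathcal J^2\sigma^{-2}n^{-1/2})$ by [17, Lemma 3.4.2]. Talagrand's inequality [16] adds the terms $C(\sigma\sqrt t+tn^{-1/2})$ at probability level $e^{-t}$.

The same bounds hold for $N$ independent points, each falling in $U$ according to $n\nu/N$ and otherwise at an extra point. Letting $N\to\infty$ gives the Poisson case. For $n=\infty$ use Dudley's entropy bound and Gaussian concentration. ∎

**Lemma 2.** *Let $V\subset\Omega$ be a Borel set with $P(V)\le1/2$. The law of $Y_n$ restricted to subsets of $V$ has a density, bounded by an absolute constant, with respect to the corresponding law of $W_n$.*

*Proof.* The sample is $\Pi_n$ on $\Omega$, conditioned to have $n$ points. On $\{\Pi_n(V)=k\}$ the density is thus $\mathbb P(\Pi_n(\Omega\setminus V)=n-k)/\mathbb P(\Pi_n(\Omega)=n)$, which is bounded by Stirling's formula. For $n=\infty$ the analogous quotient of normal densities is at most $\sqrt2$. ∎

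## §2. Testing a Convex Set by Its Caps

Fix $\Theta\ge4$ so large that

$$2\sum_{(i,j)\in\mathbb Z^2\setminus\{0\}}\Theta^{-(|i|+|j|)/2}\le\frac1{10b^2}.\tag{2.1}$$

For small $\varepsilon>0$ put $\ell_0=\lfloor\log(1/\varepsilon)/(20\log\Theta)\rfloor$ and $\ell=\ell_0^2$.

A *test* in a parallelogram $U$ is a family of convex sets $D_1,\dots,D_\ell\subset U$ such that, for each $j$,

$$\lambda(D_j)\ge\varepsilon^{1/8}\lambda(U),\qquad \sum_{i\ne j}\frac{\lambda(D_i\cap D_j)}{\sqrt{\lambda(D_i)\lambda(D_j)}}\le\frac1{10b^2}.$$

A set $A$ *fits* the test if, for each $j$, it has a cap $C_j\subset U$ with $\rho(C_j,D_j)\le\sqrt\varepsilon\,\lambda(U)$. Both notions are affine invariant.

**Lemma 3.** *For every sufficiently small $\varepsilon$ there is an $n_0\ge1$ with the following property. Let $U_1,\dots,U_N$ be fixed parallelograms, each carrying a fixed test, with $\lambda(U_i)\ge n_0/n$ and $\lambda(\bigcup U_i)\le1/(2b)$. Suppose that either*

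(a) *their interiors are disjoint, or*

(b) *$U_{i+1}\subset U_i$ and $\lambda(U_{i+1})\le\varepsilon\lambda(U_i)$ for all $i<N$.*

*Then the probability that some stable set fits all $N$ tests is at most $\varepsilon^{1400N}$.*

*Proof.* The constants in this proof do not depend on $\varepsilon$. We bound the probability that some $A\in S$ fits all tests by means of caps with nonnegative values. The other sign is treated in the same way. By Lemma 2 we may replace $Y_n$ by $W_n$, at the cost of a constant factor.

Consider one test in a parallelogram $U$ of area $v\ge n_0/n$. Let $U'\subset U$ be empty or a parallelogram of area at most $\varepsilon v$. Let $E$ be the event that for every $j$ there is a convex $C_j\subset U$ with

$$\rho(C_j,D_j)\le\sqrt\varepsilon\,v,\qquad W_n(C_j\setminus U')\ge-\varepsilon^{1/8}\sqrt v.$$

This event depends only on the noise in $U\setminus U'$. On $E$,

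$$W_n(D_j)\ge-\big(\varepsilon^{1/8}+2\omega_U(\sqrt\varepsilon)\big)\sqrt v\qquad\text{for all }j.$$

For large $n_0$, Lemma 1 gives $\omega_U(\sqrt\varepsilon)\le C\varepsilon^{1/8}$ outside an event of probability $\exp(-\varepsilon^{-1/4})$. Moreover $\sqrt{\nu(D_j)}\ge b^{-1/2}\varepsilon^{1/16}\sqrt v$. Hence for small $\varepsilon$, outside that event, $E$ forces all the variables $\xi_j=W_n(D_j)/\sqrt{\nu(D_j)}$ to be at least $-1$.

The covariance matrix of $(\xi_j)$ has unit diagonal and off-diagonal row sums at most $1/10$. Its eigenvalues therefore lie in $[0.9,1.1]$. In the Gaussian case, comparison of densities with $N(0,1.1\,\mathrm{Id})$ gives

$$\mathbb P(\min_j\xi_j\ge-1)\le\big(\sqrt{11/9}\;\Phi(1)\big)^\ell\le0.94^\ell,$$

where $\Phi$ is the standard normal distribution function.

For finite $n$, the vector $(\xi_j)$ is compensated compound Poisson, and the coordinates of its jumps are at most $(b/(n_0\varepsilon^{1/8}))^{1/2}$. Its dimension is fixed by $\varepsilon$, and its covariance stays in a compact set of invertible matrices. By the central limit theorem the probability is at most $2\cdot0.94^\ell$ once $n_0$ is large. As $\ell$ has order $\log^2(1/\varepsilon)$, we obtain for small $\varepsilon$

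$$\mathbb P(E)\le\varepsilon^{3000}.\tag{2.2}$$

In case (a), define $E_i$ with $U=U_i$ and $U'=\emptyset$. These events are independent and must all occur, so (2.2) proves the claim.

In case (b), define $E_i$ with $U=U_i$ and $U'=U_{i+1}$, where $U_{N+1}=\emptyset$. The events are again independent. So are the variables

$$\chi_i=\lambda(U_i)^{-1/2}\sup\{|W_n(B\setminus U_{i+1})|:\ B\subset U_i\text{ convex}\}\le2\omega_{U_i}(1),$$

and Lemma 1 gives $\mathbb Ee^{c\chi_i}\le2$.

Suppose that $A$ fits all tests by nonnegative caps and that $E_i$ fails. Then one of these caps $B\subset U_i$ satisfies

$$\varepsilon^{1/8}<\lambda(U_i)^{-1/2}\,W_n(B\cap U_{i+1})\le\sum_{k>i}\varepsilon^{(k-i)/2}\chi_k.$$

Summing over such $i$, we see that at most $2\varepsilon^{3/8}\sum_k\chi_k$ of the events fail. Thus either at least $N/2$ of them occur, or $\sum_k\chi_k\ge\varepsilon^{-3/8}N/4$. The probability of this is at most

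$$2^N\varepsilon^{1500N}+2^N\exp(-c\,\varepsilon^{-3/8}N).$$

For small $\varepsilon$ the lemma follows. ∎

From now on $\varepsilon=2^{-r}$ is fixed. It is taken so small that Lemma 3 applies and that the finitely many inequalities asserted below "for small $\varepsilon$" hold. This choice depends only on $b$. We put $v_n=2n_0/n$.

## §3. Nearly Parabolic Arcs of Stable Sets

For nonempty $A\in S$ let

$$u(x)=\min\{y'+|x-x'|:\ (x',y')\in\bar A\}.$$

This function is convex and 1-Lipschitz, with $0\le u\le2$ on $[0,1]$. Its epigraph is the intersection of all upper half-planes with slope in $[-1,1]$ which contain $A$. Repeating the construction after rotations of $I^2$ by right angles gives the four *profiles* of $A$. The intersection of their epigraphs is $\bar A$.

The second derivative $\kappa=u''$ of a profile is a measure of mass 2 on $[0,1]$. The extreme points of the epigraph belong to $\bar A$. Consequently

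$$\text{over the convex hull of }\operatorname{supp}\kappa,\text{ the graph of }u\text{ lies in }\bar A.\tag{3.1}$$

For a half-open dyadic interval $J\subset[0,1)$ put $a(J)=|J|^2\kappa(J)$. If $u_J$ is the chord of $u$ over $J$, then

$$0\le u_J-u\le\frac{a(J)}{4|J|}\quad\text{on }\bar J.\tag{3.2}$$

Passing to a half of $J$ divides $a(J)$ by at least 4. So for $v>0$ the family $\mathcal T(v)=\{J:a(J)>v\}$ is a finite tree. The maximal dyadic intervals outside it are called its *leaves*. They partition $[0,1)$, and there are $|\mathcal T(v)|+1$ of them.

By Hölder's inequality,

$$\sum a(J)^{1/3}\le2^{1/3}\quad\text{for every disjoint family of intervals.}\tag{3.3}$$

For a parabola the exponent $1/3$ cannot be lowered. We show that for stable sets it can. Given $\beta$, let $S(v,t)$ be the class of nonempty $A\in S$ all four of whose profiles satisfy

$$\sum_{J:\,a(J)>v}a(J)^\beta\le t.$$

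**Proposition 1.** *There are $\beta\in[1/4,1/3)$ and $C$, depending only on $b$, such that for all $n\le\infty$ and $t\ge1$,*

$$\mathbb P\{\text{every stable set belongs to }S(v_n,Ct)\}\ge1-4e^{-t}.$$

We need an economical description of a profile. Its length will be governed by

$$L(v)=\sum_{J\in\mathcal T(v)}\Big(1+\log_2\frac{a(J)}v\Big).$$

**Lemma 4.** *Let $0<v\le1$, $0<\theta\le1/2$ and $M\in\mathbb N$. The profiles with $L(v)\le M$ can be divided into at most $18(\theta v)^{-2}(32\theta^{-2})^M$ classes, such that two profiles $u,\tilde u$ of one class have the same tree $\mathcal T(v)$ and satisfy*

(a) *$|u-\tilde u|\le2\theta v/|J|$ at the endpoints and the midpoint of each $J\in\mathcal T(v)$;*

(b) *$|u-\tilde u|\le v/|J|$ on the closure of each leaf $J$.*

*Proof.* Record the tree. It has at most $M$ nodes, so there are at most $2\cdot4^M$ possibilities. Record $u(0)$ and $u(1)$, rounded down to multiples of $\theta v$. This leaves at most $9(\theta v)^{-2}$ possibilities.

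Finally, for each $J\in\mathcal T(v)$, round the value of $u_J-u$ at the midpoint down to $k_J\theta v/|J|$, and record the integer $k_J\ge0$. By (3.2), $1+k_J\le2a(J)/(\theta v)$, and so $\prod(1+k_J)\le(2/\theta)^M$. The number of such vectors $(k_J)$ is at most

$$(2/\theta)^{2M}\Big(\sum_{k\ge0}(1+k)^{-2}\Big)^M\le(8\theta^{-2})^M.$$

Let $u$ and $\tilde u$ have the same record. The inequality $|u-\tilde u|\le\theta v/|J|$ holds at the endpoints of $J=[0,1)$. If it holds at the endpoints of some $J\in\mathcal T(v)$, then the difference at the midpoint is at most $2\theta v/|J|$. So it also holds at the endpoints of both halves of $J$. This proves (a), and together with (3.2) it proves (b). ∎

*Proof of Proposition 1.* It suffices to treat one of the four profiles, with exceptional probability $e^{-t}$. Call $J$ *balanced* if $\kappa(J)>0$ and each of its $2^r$ dyadic subintervals $J'$ of length $\varepsilon|J|$ satisfies

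$$|\kappa(J')-\varepsilon\kappa(J)|\le\varepsilon^2\kappa(J).$$

*Step 1: a balanced interval provides a test.* On a balanced $J$, the normalized distribution function of $\kappa$ is within $2\varepsilon$ of the uniform one. Hence there is a quadratic polynomial $\psi$ with

$$\psi''=a(J)/|J|^3,\qquad|u-\psi|\le2\varepsilon\,a(J)/|J|\quad\text{on }\bar J.\tag{3.4}$$

Also $\kappa$ charges the first and the last subinterval. So (3.1) applies over the middle half of $J$.

Fix a class from Lemma 4 with $\theta=\varepsilon$, and an interval $J$ of its tree. Consider the profiles in this class for which $J$ is balanced and $v<a(J)\le2v$. If there are any, choose one, $\tilde u$, with polynomial $\tilde\psi$. For any other, Lemma 4(a) and (3.4) bound $|\psi-\tilde\psi|$ by $10\varepsilon v/|J|$ at three equally spaced points. Quadratic interpolation gives

$$|u-\tilde\psi|\le20\,\varepsilon v/|J|\quad\text{on }\bar J.\tag{3.5}$$

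Let $U=\{(x,y):x\in\bar J,\ |y-\tilde u_J(x)|\le v/|J|\}$. This parallelogram has area $2v$. For small $\varepsilon$ it contains the graphs of $\tilde\psi$ and $u$ over $J$.

Divide the middle third of $J$ into $\ell$ equal parts. Let $\phi_j$ be the affine function agreeing with $\tilde\psi$ at the ends of the $j$th part, and put $D_j=\{\tilde\psi\le y\le\phi_j\}$. These sets have disjoint interiors and areas at least $v/(324\ell^3)$. For small $\varepsilon$ they form a test in $U$.

At the ends of the middle half of $J$ we have $\tilde\psi-\phi_j\ge v/(288|J|)$. At the centre of the $j$th part we have $\phi_j-\tilde\psi\ge v/(72\ell^2|J|)$. By (3.5), for small $\varepsilon$ the set $\{u\le\phi_j\}$ is a nonempty interval inside the middle half. By (3.1), the cap $\bar A\cap\{y\le\phi_j\}$ equals $\{u\le y\le\phi_j\}$. It lies in $U$, and its $\rho$-distance from $D_j$ is at most $20\varepsilon v$. Thus every set with such a profile fits the test.

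*Step 2: few intervals are balanced.* Let $v=2^{-k}\ge n_0/n$ with $k\ge0$. Let $B_k$ be the number of balanced $J$ with $v<a(J)\le2v$. These intervals are disjoint. By (3.3), $B_k\le(2/v)^{1/3}$. Hence for $k\ge k_0(b)$ their parallelograms have total area at most $1/(2b)$, and for $k<k_0$ we have $B_k\le C$.

Let $k\ge k_0$. Suppose a stable set has $L(v)\le M$ and $B_k\ge N$. Specify its class and $N$ of these intervals. For small $\varepsilon$ the number of specifications is at most

$$18(\varepsilon v)^{-2}(32\varepsilon^{-2})^M2^M\le4^k\varepsilon^{-6M}.$$

By Step 1 and Lemma 3(a), the probability that such a set exists is at most $4^k\varepsilon^{1400N-6M}$. With $N=\lceil M/200+k+t\rceil$ this is at most $(4\varepsilon)^k\varepsilon^{M+t}$. The sum over $k\ge k_0$ and $M\ge1$ is at most $e^{-t}$. Outside an event of that probability, therefore, every stable set satisfies

$$B_k\le\frac{L(2^{-k})}{200}+k+t+C\qquad\text{whenever }2^{-k}\ge n_0/n.\tag{3.6}$$

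*Step 3: summation.* Let $\beta\in[1/4,1/3]$ and $2^{-K}\ge n_0/n$. Let $\Sigma$ be the finite sum of $a(J)^\beta$ over $\mathcal T(2^{-K})$, and let $\Sigma'$ be the part coming from balanced intervals. Interchanging summations gives

$$\sum_{k=0}^K2^{-\beta k}L(2^{-k})\le\Sigma\sum_{i\ge0}(i+2)2^{-i/4}\le50\,\Sigma.$$

Hence (3.6) yields

$$\Sigma'\le2\sum_{k=0}^K2^{-\beta k}B_k\le\tfrac12\Sigma+Ct.\tag{3.7}$$

Given $J$ with $\kappa(J)>0$, let $p_i=\kappa(J_i)/\kappa(J)$ be the relative masses of its $2^r$ subintervals. Then

$$\sum_ia(J_i)^\beta=a(J)^\beta\,\Psi_\beta(p),\qquad\Psi_\beta(p)=\sum_i(\varepsilon^2p_i)^\beta.$$

By strict concavity $\Psi_{1/3}\le1$, with equality only for the uniform vector. By compactness there is a $\zeta>0$ such that $\Psi_{1/3}(p)\le1-4\zeta$ whenever $J$ is not balanced. Now choose $\beta\in[1/4,1/3)$ such that $\Psi_\beta\le\Psi_{1/3}+\zeta$ on the whole simplex.

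The first $r$ generations of intervals contribute at most $C$ to $\Sigma$. Every other interval of the tree has an ancestor in the tree $r$ generations earlier. With (3.7) this gives

$$\Sigma\le C+(1+\zeta)\Sigma'+(1-3\zeta)(\Sigma-\Sigma')\le(1-\zeta)\Sigma+Ct.$$

So $\Sigma\le Ct/\zeta$. For finite $n$ choose $K$ with $n_0/n\le2^{-K}\le v_n$. For $n=\infty$ let $K\to\infty$. ∎

From now on $\beta$ is the number just chosen.

## §4. Corners and Edges of Stable Sets

The opposite degeneracy, in which the curvature gathers at a few points, is excluded as well.

**Proposition 2.** *There is an $\alpha>0$, depending only on $b$, with the following property. Let $R>0$, $h\le h_0(R)$ and $h^3\ge v_n$. With probability at least $1-Ch^3$, for every stable set containing a disc of radius $R$, any two outer normals at boundary points within distance $h$ of each other form an angle less than $h^\alpha$.*

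**Proposition 3.** *For $n=\infty$, almost surely no stable set of positive area has a segment in its boundary.*

Let $Q=[-1,1]^2$, and let $T$ be an invertible affine map of the plane. We say that $A$ *has a corner at $T$* if, for $z\in Q$,

$$\min(z_1,z_2)>2\varepsilon\ \Rightarrow\ Tz\in A,\qquad\min(z_1,z_2)<-2\varepsilon\ \Rightarrow\ Tz\notin A.\tag{4.1}$$

**Lemma 5.** *There is a test in $TQ$ which is fitted by every convex set having a corner at $T$.*

*Proof.* We may take $T$ to be the identity. For $1\le i,j\le\ell_0$ put

$$H_{ij}=\{\Theta^iz_1+\Theta^jz_2\le1\},\qquad D_{ij}=H_{ij}\cap[0,\infty)^2.$$

These $\ell$ triangles have areas $\Theta^{-i-j}/2\ge\varepsilon^{1/10}/2$. The normalized overlap of $D_{ij}$ and $D_{i'j'}$ is at most $2\Theta^{-(|i-i'|+|j-j'|)/2}$. By (2.1) they form a test for small $\varepsilon$.

Under (4.1), the set $A\cap H_{ij}\cap Q$ contains $(3\varepsilon,3\varepsilon)$ and is contained in $[-2\varepsilon,1/2]^2$. By convexity the whole cap $A\cap H_{ij}$ lies in $Q$. It differs from $D_{ij}$ by area at most $8\varepsilon$. ∎

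Call two invertible affine maps $T,T'$ *close* if both $T^{-1}T'$ and $T'^{-1}T$ move each point of $Q$ by at most $\varepsilon$ in the maximum norm. Let $\Gamma$ be a maximal family of maps no two of which are close. Then every $T$ is close to a member of $\Gamma$.

**Lemma 6.** *The number of sequences $\gamma_1,\dots,\gamma_N\in\Gamma$ with $[-1,2]^2\supset\gamma_1Q\supset\dots\supset\gamma_NQ$ and $\lambda(\gamma_NQ)\ge w$ is at most $(9/w)^7\varepsilon^{-7N}$.*

*Proof.* Fix $T$, and consider the $\gamma\in\Gamma$ with $\gamma Q\subset TQ$ and $\lambda(\gamma Q)\ge d\,\lambda(TQ)$. The six coefficients of $T^{-1}\gamma$ lie in $[-1,1]$, and the inverse of its linear part has norm at most $2/d$. If two such maps had all coefficients within $\varepsilon d/6$ of each other, the corresponding $\gamma$ would be close. So there are at most $C(\varepsilon d)^{-6}$ of them, with $C$ absolute.

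Summing over dyadic values of $d$ gives, for small $\varepsilon$,

$$\sum_{\gamma\in\Gamma:\ \gamma Q\subset TQ}\Big(\frac{\lambda(\gamma Q)}{\lambda(TQ)}\Big)^7\le\varepsilon^{-7}.$$

Iterating $N$ times, the sum of $(\lambda(\gamma_NQ)/9)^7$ over all nested sequences is at most $\varepsilon^{-7N}$. ∎

*Proof of Proposition 2.* Put

$$\alpha=\frac{\varepsilon^2}{24\log(1/\varepsilon)},\qquad\Lambda=\frac{\log(1/h)}{\log(1/\varepsilon)},\qquad N=\lceil\Lambda/13\rceil.$$

Suppose that $A$ contains a disc of radius $R$ and violates the conclusion at two boundary points. Choose orthonormal coordinates with the origin at one of them and the centre of the disc on the positive $y$-axis. In the square $|x|,|y|\le R/2$, the set $\bar A$ is the epigraph of a convex function $g$ with $g(0)=0$ and $|g'|\le6/R$.

Let $m(s)=g'(s+)-g'((-s)-)$. Then $m(h)\ge h^\alpha$, and $m(\sqrt h)\le h^{-\alpha}$ for small $h$. Consider the scales $s_i=\varepsilon^{3i}\sqrt h$ for $0\le i\le\lfloor\Lambda/6\rfloor$. They all lie in $[h,\sqrt h]$. Call $i<\lfloor\Lambda/6\rfloor$ *good* if

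$$m(s_{i+1})\ge(1-\varepsilon^2)\,m(s_i).$$

At most $2\alpha\varepsilon^{-2}\log(1/h)=\Lambda/12$ indices are not good. For small $h$ there are thus at least $N$ good ones.

For good $i$ write $s=s_i$, $\sigma_+=g'(s+)$, $\sigma_-=g'((-s)-)$ and $m=\sigma_+-\sigma_-$. Define

$$T_iz=\frac s4\,\big(z_1-z_2,\ \sigma_+z_1-\sigma_-z_2\big).$$

If $(x,y)=T_iz$, then

$$y-\sigma_-x=\frac{sm}4z_1,\qquad y-\sigma_+x=\frac{sm}4z_2.\tag{4.2}$$

For $z\in2Q$ we have $|x|\le s$. Since $i$ is good,

$$0\le\max(\sigma_+x,\sigma_-x)-g(x)\le s_{i+1}m+\varepsilon^2sm\le2\varepsilon^2sm.$$

Hence (4.1) holds for $T_i$ on all of $2Q$, with $\varepsilon$ in place of $2\varepsilon$. Also $\lambda(T_iQ)=s^2m/4\ge h^3$ for small $h$.

Let $i'>i$ be good too. Its two slopes lie in $[\sigma_-,\sigma_+]$. So on $T_{i'}(2Q)$ we have $|y-\sigma_\pm x|\le\frac32s_{i'}m$. By (4.2),

$$T_{i'}(2Q)\subset T_i(6\varepsilon^3Q)\subset T_i(\varepsilon Q).$$

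Return to the original coordinates, and for $N$ good indices choose $\gamma_i\in\Gamma$ close to $T_i$. Then $A$ has a corner at each $\gamma_i$, and $\lambda(\gamma_iQ)\ge h^3/2\ge n_0/n$. Further,

$$\gamma_{i'}Q\subset T_{i'}(2Q)\subset T_i(\varepsilon Q)\subset\gamma_i(2\varepsilon Q).$$

For small $h$ all these parallelograms lie in $[-1,2]^2$ and have area at most $1/(2b)$. By Lemmas 3(b), 5 and 6, the probability that a stable set gives rise to such a sequence is at most

$$Ch^{-21}\varepsilon^{1393N}\le Ch^{-21+1393/13}\le Ch^3.\qquad∎$$

*Proof of Proposition 3.* Suppose that a stable set $A$ of positive area has an edge. After a rotation of $I^2$, the set lies above a line $y=\phi(x)$ with slope in $[-1,1]$, and $\bar A$ meets this line exactly over an interval $[x_1,x_2]$ with $x_1<x_2$.

Choose rationals $x_0$ and $s\in(0,1/2)$ with $|x_0-x_1|<\varepsilon s$ and $x_0+s<x_2$. For $\tau>0$ consider the points

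$$(x,\ \phi(x)+\tau z_2),\qquad x=x_0+sz_1,\quad|z_1|\le1,\quad|z_2|\le2.\tag{4.3}$$

The part of the line with $\varepsilon\le z_1\le1$ is in the relative interior of the edge. The part with $-1\le z_1\le-\varepsilon$ is disjoint from $\bar A$. By compactness there is a rational $\tau_0\le1/(4b)$ such that, for all $\tau\le\tau_0$, the point (4.3) lies in $A$ if $\min(z_1,z_2)>\varepsilon$ and outside $A$ if $\min(z_1,z_2)<-\varepsilon$.

Given $N$, round both coefficients of $\phi$ to multiples of $\varepsilon^{N+1}\tau_0/4$. With the rounded line and $\tau=\varepsilon^i\tau_0$, formula (4.3) defines maps $T_1,\dots,T_N$, and $A$ has a corner at each of them. Their parallelograms satisfy the assumptions of Lemma 3(b).

For fixed $(x_0,s,\tau_0)$ there are $O(\varepsilon^{-2N})$ rounded lines. The probability that such an $A$ exists is therefore $O(\varepsilon^{1398N})$ for every $N$, hence zero. There are only countably many triples $(x_0,s,\tau_0)$. ∎

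## §5. The Shape of the Extremal Sets

The *curvature measure* of a strictly convex body is the image of arc length on the unit circle under the map which sends an outer normal to its boundary point.

**Theorem 1.** *Let $P$ be as in §0. Almost surely, every $A\in S$ maximizing $G$ or $|G|$ has positive area and the following properties.*

(i) *Its boundary contains no segment.*

(ii) *Its outer normal is unique at each boundary point and is Hölder continuous of order $\alpha$.*

(iii) *Its curvature measure is carried by a set of $d$-dimensional Hausdorff measure zero, where $d=2\beta/(1-\beta)<1$. In particular its curvature vanishes almost everywhere.*

*Properties (i)–(iii) hold for all stable sets of positive area.*

*Proof.* Let $A_0$ be a cap of $\Omega$ with $P(A_0)=1/2$. Its complement in $\Omega$ is convex, so $\max G\ge|G(A_0)|>0$ almost surely. Maximizers thus have positive area, and by (1.1) they are stable.

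Statement (i) is Proposition 3. Statement (ii) follows from Proposition 2 and the Borel–Cantelli lemma, with $h=2^{-k}$ and rational $R$.

By Proposition 1, each profile satisfies $\sum_Ja(J)^\beta<\infty$. Call $J$ heavy if $\kappa(J)\ge|J|^d$, and light otherwise. The definition of $d$ gives

$$|J|^d\le a(J)^\beta\quad\text{for heavy }J,\qquad\kappa(J)\le a(J)^\beta\quad\text{for light }J.$$

By the first inequality, the points lying in infinitely many heavy intervals form a set of $d$-dimensional measure zero. By the second, $\kappa$-almost every point of $[0,1)$ lies in only finitely many light intervals, and so belongs to this set.

The part of the curvature measure belonging to one profile is dominated by the image of $\kappa$ under the Lipschitz map $x\mapsto(x,u(x))$. This proves (iii). ∎

For finite $n$, the maximum of $Y_n$ is attained at the convex hull of some of the sample points. Let $K_n$ be any such maximizing polygon, and let $V_n$ be the number of its vertices.

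**Theorem 2.** *Let $P$ be as in §0. Then*

$$\mathbb P\{c\,n^{\alpha/3}\le V_n\le C\,n^\beta\log^2n\}\to1.$$

*Proof.* We have $Y_n(K_n)\ge|Y_n(A_0)|$. The central limit theorem and Lemma 1 therefore give

$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb P(\lambda(K_n)<\delta)=0.$$

A closed convex subset of $I^2$ with area at least $\delta$ contains a disc of radius $\delta/4$. Apply Proposition 2 with $h=v_n^{1/3}$ and with the two boundary points equal. With probability tending to one, all exterior angles of $K_n$ are less than $v_n^{\alpha/3}$. They add up to $2\pi$, which proves the lower bound.

Each vertex lies on the graph of one of the four profiles. By Proposition 1 with $t=\log n$, the four trees $\mathcal T(v_n)$ have at most $Cn^\beta\log n$ leaves, with probability tending to one. By (3.2), the graph over a leaf lies in a convex set of area at most $v_n$.

Suppose that such a convex set contains $k$ sample points. Take two of them at maximal distance. The others lie in a rectangle of area $4v_n$ determined by these two. The probability that this happens anywhere is at most $n^2(4bnv_n)^{k-2}/(k-2)!$. For $k=\lceil\log n\rceil$ this tends to zero, and the upper bound follows. ∎

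## §6. Speed of Convergence of the Discrepancy

We come to the principal result. Recall that $\beta<1/3$, so that it implies (0.2).

**Theorem 3.** *Let $P$ have a density between $1/b$ and $b$ on a convex body $\Omega\subset I^2$. Then for $n\ge2$,*

$$\sup_x\big|\mathbb P(\|Y_n\|\le x)-\mathbb P(\|G\|\le x)\big|\le C\,n^{\beta-1/2}\log^6n.$$

We use the following consequence of [8, Theorem 1].

**Lemma 7** (Chernozhukov, Chetverikov, Kato and Koike). *Let $\xi_1,\dots,\xi_n$ be i.i.d. centred vectors in $\mathbb R^p$ whose coordinates have variance one and are bounded by $B$. Let $Z$ be centred Gaussian with the same covariance, which may be singular, and put $g=\mathbb E\max_j|Z_j|$. Then for every rectangle $\mathcal R$,*

$$\Big|\mathbb P\Big(n^{-1/2}\sum_i\xi_i\in\mathcal R\Big)-\mathbb P(Z\in\mathcal R)\Big|\le\frac{CBg\log(epn)}{\sqrt n},$$

*with an absolute constant $C$.*

What matters for us is the first power of $\log p$. Further powers of $B$, $g$ or $\log n$ would change only the logarithmic factor in Theorem 3.

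**Lemma 8.** *For $0<v\le1$ and $t\ge1$, the class $S(v,t)$ can be divided into at most $\exp(Ctv^{-\beta})$ parts. For each part there are Borel sets $A^-\subset A^+$ with $P(A^+\setminus A^-)\le Ctv^{1-\beta}$, such that $A^-\subset A\subset A^+$ for all its members $A$.*

*Proof.* Since $1+\log_2x\le Cx^\beta$ for $x\ge1$, each profile has $L(v)\le M:=\lceil Ctv^{-\beta}\rceil$. Apply Lemma 4 with $\theta=1/2$ to all four profiles. This gives at most $e^{CM}$ parts.

Within a part, each profile lies between two fixed functions $u^-\le u^+$ which differ by $2v/|J|$ on each leaf $J$. The area between them is at most $2v(M+1)$. Inside $I^2$, take for $A^+$ the intersection of the four sets $\{y\ge u^-\}$, and for $A^-$ the intersection of the four sets $\{y>u^+\}$. ∎

For $\mathcal N\subset S$, write $\|\cdot\|_{\mathcal N}$ for the supremum norm over $\mathcal N$.

**Lemma 9.** *For large $n$ there is a finite nonrandom class $\mathcal N\subset S$ with $\log|\mathcal N|\le Cn^\beta\log n$ such that, for both $Z=Y_n$ and $Z=G$,*

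$$\mathbb P\{\|Z\|>\|Z\|_{\mathcal N}+\Delta\}\le C/n,\qquad\Delta=Cn^{\beta-1/2}\log n.$$

*Proof.* Let $t=C\log n$. By (1.1) and Proposition 1, outside events of probability $4/n$, the norm $\|Y_n\|$ is attained in $S(v_n,t)$, and $\|G\|$ is attained in $S(0,t)\subset S(v_n,t)$.

Divide $S(v_n,t)$ as in Lemma 8. With $m=Cn^\beta\log n$, there are at most $e^m$ parts, and each has $nP(A^+\setminus A^-)\le m$. Let $\mathcal N$ contain one member of each part, chosen in $S(0,t)$ whenever this is possible.

By Chernoff's bound, $A^+\setminus A^-$ contains more than $4m$ sample points with probability at most $e^{-2m}$. Hence, with probability at least $1-e^{-m}$, the process $Y_n$ oscillates by at most $4m/\sqrt n$ on every part. This proves the claim for $Y_n$.

For $G$, note that Lemma 8 applies to $S(0,t)$ with every $w_i=2^{-i}v_n$ in place of $v$. By Dudley's entropy bound, the supremum of $|G(A)-G(B)|$ over $A,B\in S(0,t)$ with $P(A\triangle B)\le m/n$ has expectation at most

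$$C\sum_{i\ge0}\big(tw_i^{1-\beta}\cdot tw_i^{-\beta}\big)^{1/2}\le Ctv_n^{1/2-\beta}\le Cm/\sqrt n.$$

By Gaussian concentration it is at most $Cm/\sqrt n$ with probability at least $1-e^{-m}$. ∎

*Proof of Theorem 3.* We may assume that $n$ is large. Put $s=(\log n)^{-2}$, and let $\mathcal N'$ consist of those $A\in\mathcal N$ with $P(A)(1-P(A))\ge s^2$.

Every other member of $\mathcal N$ is within $\rho$-distance $2bs^2$ of $\emptyset$ or $\Omega$, where both processes vanish. By Lemma 1, with probability at least $1-1/n$, each process is bounded by $\tau=C/\log n$ on all these sets. Together with Lemma 9 this gives

$$\|Z\|_{\mathcal N'}\le\|Z\|\le\max(\|Z\|_{\mathcal N'},\tau)+\Delta\tag{6.1}$$

with probability at least $1-C/n$, for $Z=Y_n$ and for $Z=G$.

Let $F_n,F$ be the distribution functions of $\|Y_n\|,\|G\|$, and let $\tilde F_n,\tilde F$ be those of the norms over $\mathcal N'$. For $x\ge\tau+\Delta$, (6.1) yields

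$$|F_n(x)-F(x)|\le\sup|\tilde F_n-\tilde F|+\tilde F(x)-\tilde F(x-\Delta)+C/n.\tag{6.2}$$

Apply Lemma 7 to the standardized indicators of the sets in $\mathcal N'$. Here $B\le1/s$ and $g\le\mathbb E\|G\|/s$, so

$$\sup|\tilde F_n-\tilde F|\le Cn^{\beta-1/2}\log^5n.\tag{6.3}$$

The density of $\tilde F$ is estimated by Nazarov's argument [12]. The number $\tilde F(x)$ is the standard Gaussian measure of a polyhedron. Its facets lie in hyperplanes at distance at most $x/s$ from the origin, and they move with speed at most $1/s$ as $x$ grows. The half-cylinders erected outwards on the facets are disjoint. Since $1-\Phi(y)\ge\Phi'(y)/(1+y)$ for $y\ge0$, the measure of each half-cylinder is at least the Gaussian area of its facet divided by $1+x/s$. Therefore

$$\tilde F'(x)\le s^{-1}(1+x/s).\tag{6.4}$$

Inequalities (6.2)–(6.4) prove the theorem for $\tau+\Delta\le x\le\log n$. By monotonicity it extends to all $x$ once we know that

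$$1-F(\log n)\le C/n,\qquad F(\tau+\Delta)\le C/n.$$

The first bound follows from Gaussian concentration. For the second, let $k=\lceil\log n\rceil$, and cut $\Omega$ by parallel lines into $2k$ convex pieces of equal probability. Lemma 2, applied to $k$ of these pieces, gives $F(x)\le C(2x\sqrt k)^k$. As $\tau+\Delta\le C/\log n$, the second bound follows. ∎

## References

1. Ambrus, G., Bárány, I.: Longest convex chains. Random Structures Algorithms **35**, 137–162 (2009)
2. Aronow, P.M., Lopatto, P.: Optimal central limit theorem for bounded random variables in high dimensions. arXiv:2609.07067 (2026)
3. Birman, M.Š., Solomjak, M.Z.: Piecewise polynomial approximations of functions of the classes $W_p^\alpha$. Mat. Sb. **73**, 331–355 (1967)
4. Bolthausen, E.: Weak convergence of an empirical process indexed by the closed convex subsets of $I^2$. Z. Wahrscheinlichkeitstheorie verw. Gebiete **43**, 173–181 (1978)
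5. Bronshtein, E.M.: $\varepsilon$-entropy of convex sets and functions. Siberian Math. J. **17**, 393–398 (1976)
6. Cheng, X., Otto, F., Palmieri, M.: Asymptotics of a planar isoperimetric problem with a white-noise volume term. arXiv:2609.08726 (2026)
7. Chernozhukov, V., Chetverikov, D., Kato, K.: Gaussian approximation of suprema of empirical processes. Ann. Statist. **42**, 1564–1597 (2014)
8. Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y.: Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474 (2026)
9. Dudley, R.M.: Uniform central limit theorems. Cambridge: Cambridge University Press 1999
10. Lopes, M.E., Masini, R.: High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923 (2026)
11. Massart, P.: Strong approximation for multivariate empirical and related processes, via KMT constructions. Ann. Probab. **17**, 266–291 (1989)
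12. Nazarov, F.: On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. Lecture Notes in Mathematics **1807**, 169–187. Berlin: Springer 2003
13. Otto, F., Palmieri, M., Wagner, C.: On minimizing curves in a Brownian potential. arXiv:2503.12471 (2025)
14. Ried, T., Wagner, C.: Large scale regularity and correlation length for almost length-minimizing random curves in the plane. arXiv:2412.17625 (2024)
15. Schmidt, W.M.: Irregularities of distribution IX. Acta Arith. **27**, 385–396 (1975)
16. Talagrand, M.: New concentration inequalities in product spaces. Invent. Math. **126**, 505–563 (1996)
17. van der Vaart, A.W., Wellner, J.A.: Weak convergence and empirical processes. New York: Springer 1996
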